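# A sharp rotation–strain inequality arising from the azimuthal shear of an incompressible tube

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local rotation angle of a plane incompressible deformation, with full turns counted, is compared with its shear strain. For compactly supported deformations and every $p\ge2$, the $L^p$ norm of the angle is at most $p/2$ times that of the strain, and azimuthal shears show that this constant is optimal. The proof counts fixed points by Morse theory and produces quasiconvex functions on the universal cover of $SL(2,\mathbb R)$. As an application, the closed-form shear of a circular tube gives the least energy needed to turn rigid inclusions of arbitrary number and shape if and only if the stored energy is a convex function of the sum of the principal stretches. The material of D. Y. Gao and R. W. Ogden fails this test.

## 1. Introduction

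Gao and Ogden [11] solved in closed form the azimuthal shear problem for an incompressible circular tube with a nonconvex energy, and Voisei and Zălinescu [24] determined which extremality properties of these solutions are true. Both papers compare azimuthal shears only with one another. Behind them lies a question going back to John [16]: how much strain does a given rotation require? In particular, is azimuthal shear the cheapest way to turn part of a body?

Let $u$ be an area-preserving $W^{1,2}_{\rm loc}$ homeomorphism of the plane that is the identity outside a compact set. Let $\gamma=\lambda_1-\lambda_2$ be the difference of its principal stretches, and let $\beta\in\mathbb R$ be the angle of its polar rotation, not reduced modulo $2\pi$. We prove that
$$\|\beta\|_{L^p}\le \frac p2\,\|\gamma\|_{L^p}\qquad(2\le p<\infty),\tag{1}$$
with the best constant (Theorem 4). We also characterize the isotropic materials for which the tube solution is optimal among all arrangements of rigid inclusions, at all angles and area fractions (Theorem 6). Both results come from one family of quasiconvexity inequalities (Theorem 2), in which every decreasing azimuthal shear gives equality.

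Section 2 contains the fixed point argument, and Section 3 derives the two results above. Section 4 returns to the material of [11] and compares our results with earlier work. Conclusions are collected in Section 5.

## 2. A fixed point argument

We identify $\mathbb R^2$ with $\mathbb C$. A matrix $F$ with $\det F=1$ acts by $Fz=F_+z+F_-\bar z$, where $|F_+|^2-|F_-|^2=1$. Its singular values satisfy
$$\gamma:=\lambda_1-\lambda_2=2|F_-|,\qquad \lambda_1+\lambda_2=2|F_+|=\sqrt{4+\gamma^2}.$$

A *lifted matrix* is such an $F$ together with a real number $\beta$ for which $F_+=|F_+|e^{i\beta}$. The *turning angle* of $z\ne0$ under $F$ is $\beta+\operatorname{Arg}\big(1+F_-\bar z/(F_+z)\big)$. It is a continuous argument of $Fz/z$, and its range is $[g_-,g_+]$, where
$$g_\pm:=\beta\pm\delta,\qquad \delta:=\arctan(\gamma/2).$$
Lifted matrices form the universal covering group of $SL(2,\mathbb R)$, and turning angles add under composition. We write $R_t$ for the lifted rotation with $\beta=t$, and $I=R_0$. We have
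$$\operatorname{tr}(R_{-t}F)=\frac{2\cos(\beta-t)}{\cos\delta}=2\cos(g_+-t)+\gamma\sin(g_+-t).\tag{2}$$

If $\operatorname{tr}F\ne2$, then $g_\pm\notin2\pi\mathbb Z$. In this case put $\iota(F):=2j$ if $2\pi j\in(g_-,g_+)$, and $\iota(F):=2j+1$ if $[g_-,g_+]\subset(2\pi j,2\pi(j+1))$. This is the Conley–Zehnder index. It is locally constant, and
$$(-1)^{\iota}=\operatorname{sgn}(\operatorname{tr}F-2),\qquad \iota\ge0\iff g_+>0,\qquad [g_-,g_+]\subset(\pi\iota-\pi,\pi\iota+\pi).\tag{3}$$

Let $F_0$ be a lifted matrix, and let $v$ be a homeomorphism of the plane with $v(x)=F_0x+c$ outside a compact set. The quotient $(v(y)-v(x))/(y-x)$ does not vanish on $\{x\ne y\}$ and has degree zero when $y$ runs through a large circle. It therefore has a continuous argument $\operatorname{Ang}_v(x,y)$ (compare [10]). We normalize it so that $\operatorname{Ang}_v(x,x+rz)$ tends to the turning angle of $z$ under $F_0$ as $r\to\infty$.

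Suppose that $v$ is differentiable at $x$ with $\det\nabla v(x)=1$. Then the limit of $\operatorname{Ang}_v(x,x+rz)$ as $r\downarrow0$ selects a lift of $\nabla v(x)$. *Gradients will always carry this lift.* These lifts obey the chain rule, and they vary continuously along smooth isotopies that are affine outside a fixed compact set.

We use three known facts about area-preserving maps of the plane.

**(F1)** A compactly supported smooth area-preserving diffeomorphism is smoothly isotopic to the identity through such maps, with supports in a fixed disc [19, 22].

**(F2)** A compactly supported area-preserving homeomorphism is a uniform limit of smooth area-preserving diffeomorphisms supported in a fixed disc (Munkres, Oh, Sikorav; see [20, Sections 1 and 5]).

**(F3)** For every $\eta>0$ there is $\eta'>0$ with the following property. Every smooth area-preserving embedding $w:\overline B_2\to B_3$ with $|w-\mathrm{id}|\le\eta'$ agrees on $B_1$ with a smooth area-preserving diffeomorphism $\psi$, supported in $B_3$, such that $|\psi-\mathrm{id}|\le\eta$. This is the extension lemma for discs in [8].

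For smooth maps, the next lemma is a Morse relation of the type found by Conley and Zehnder [6]. We prove it by the broken orbit method of [4], computing the index in the spirit of [17], and then pass to homeomorphisms.

**Lemma 1.** *Let $v$ be an area-preserving homeomorphism with $v(x)=F_0x+c$ outside a compact set, where $\operatorname{tr}F_0\ne2$. Assume that $v$ has finitely many fixed points, and that at each of them $v$ is differentiable with $\det\nabla v=1$ and $\operatorname{tr}\nabla v\ne2$. Then*
$$\sum_{v(x)=x}X^{\iota(\nabla v(x))}=X^{\iota(F_0)}+(1+X)\,\Pi(X),\tag{4}$$
*where $\Pi$ is a Laurent polynomial with nonnegative coefficients.*

*Proof.* In Steps 1–3 we assume that $v$ is a smooth diffeomorphism.

*Step 1: the action.* Use (F1) and a path from $I$ to the lifted matrix $F_0$ to write $v$ as a composition of $n$ area-preserving diffeomorphisms. Each of them is affine outside a compact set and has gradient uniformly close to $I$. Insert four rotations $R_{-\pi/2}$ before each factor, and merge the last of the four with that factor.

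This gives $v=v_N\circ\dots\circ v_1$ with $N=4n$ and all $\nabla v_j$ uniformly close to $R_{-\pi/2}$. In particular, $\nabla v_j$ turns every vector clockwise through an angle in $(0,\pi)$. The lifted product of these gradients is $R_{-2\pi n}\nabla v$.

Write $v_j(q,p)=(q',p')$. Since $\partial q'/\partial p$ is close to $1$, the pair $(q,q')$ is a global system of coordinates. The closed form $p'dq'-p\,dq$ equals $dh_j(q,q')$, where $\partial_{12}h_j<0$ and $\nabla h_j$ is affine outside a compact set. The critical points of
$$S(q_1,\dots,q_N):=\sum_{j=1}^Nh_j(q_{j-1},q_j),\qquad q_0:=q_N,$$
correspond bijectively to the fixed points of $v$.

The Hessian of $S$ at a critical point is the Hessian of the action built in the same way from the linear maps $M_j=\nabla v_j$ along the orbit. Also, $\nabla(S-S_\infty)$ is bounded, where $S_\infty$ is the quadratic action built from the linear parts of the $v_j$ at infinity.

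*Step 2: the index.* Let $\mathcal Q$ be the Hessian built from such matrices $M_j$, with $M_N\cdots M_1=R_{-2\pi n}M$ and $\operatorname{tr}M\ne2$. Its kernel corresponds to the fixed vectors of $M$, so it is nondegenerate. We claim that
$$\operatorname{ind}\mathcal Q=2n-\iota(M).\tag{5}$$
Both sides are locally constant. After composing $M_N$ with a small rotation, we may thus assume that the entry $M_{12}$ is nonzero.

Consider linear orbits $(\xi_j,\zeta_j)=M_j(\xi_{j-1},\zeta_{j-1})$. The orbit starting at $(0,1)$ has $\xi_1>0$ and $\xi_N=M_{12}$. If $\Theta$ is its total clockwise angle, then $\xi_1,\dots,\xi_N$ changes sign $k:=\lfloor\Theta/\pi\rfloor$ times. By (3),
$$k\in\{2n-\iota(M)-1,\ 2n-\iota(M)\}.$$
The restriction of $\mathcal Q$ to $\{q_N=0\}$ is tridiagonal with negative off-diagonal entries. By the three-term recurrence, its leading principal minors are positive multiples of $\xi_2,\dots,\xi_N$. Hence this restriction is nondegenerate of index $k$, and $\operatorname{sgn}M_{12}=(-1)^k$.

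Next take the orbit with $\xi_0=\xi_N=1$, so that $\zeta_0=(1-M_{11})/M_{12}$. For every periodic sequence $\xi'$,
$$\mathcal Q(\xi,\xi')=\sum_{j=1}^N(\zeta_j\xi_j'-\zeta_{j-1}\xi'_{j-1})=(\zeta_N-\zeta_0)\xi_N'=\frac{\operatorname{tr}M-2}{M_{12}}\,\xi'_N .$$
Thus $\xi$ spans the $\mathcal Q$-orthogonal complement of $\{q_N=0\}$. It follows that $\operatorname{ind}\mathcal Q\in\{k,k+1\}$, and that this index is even exactly when $\operatorname{tr}M>2$. By (3) it has the parity of $\iota(M)$, which proves (5).

*Step 3: the Morse relation.* Let $\chi$ be a compactly supported cut-off equal to $1$ on the unit ball, and put $\widetilde S=S_\infty+\chi(\cdot/R)(S-S_\infty)$. The gradient of the second term is bounded uniformly in $R\ge1$. For large $R$, therefore, $\widetilde S$ has the same critical points as $S$ and agrees with $S$ near them.

The function $\widetilde S$ satisfies the Palais–Smale condition. For large $C$, the sets $\{\widetilde S\le\pm C\}$ coincide with those of $S_\infty$, so their relative homology has rank one and lies in degree $2n-\iota(F_0)$. The Morse inequalities and (5) give (4) after the variable is replaced by its reciprocal.

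*Step 4: homeomorphisms.* It suffices to find a smooth map with the same behavior at infinity, the same fixed points, and the same lifted gradients at these points.

For a fixed point $x_0$, let $L$ be the affine tangent map of $v$ at $x_0$. Fix a small $\eta>0$, take $\eta'\le\eta$ from (F3), and then choose $\varepsilon>0$ small. By (F2) there is a smooth area-preserving diffeomorphism $v^*$, equal to $v$ near infinity, that is so close to $v$ that:

- $|v^*-v|\le\eta\varepsilon$;
- $v^*$ has no fixed points outside the disjoint discs $B_{3\varepsilon}(x_0)$;
- $|L^{-1}v^*-\mathrm{id}|\le\eta'\varepsilon$ on each of these discs.

By (F3) there is $\psi$, supported in these discs, with $\psi=L^{-1}v^*$ on each $B_\varepsilon(x_0)$ and $|\psi-\mathrm{id}|\le\eta\varepsilon$. Put $\widetilde v=v^*\circ\psi^{-1}$.

Then $\widetilde v=L$ on $B_{\varepsilon/2}(x_0)$ and $|\widetilde v-L|\le C\eta\varepsilon$ on $B_{3\varepsilon}(x_0)$. Moreover $|\widetilde v-v|\le C\eta\varepsilon$ everywhere, with $C$ independent of $\eta$ and $\varepsilon$. Since $|L(y)-y|\ge c_1|y-x_0|$ with $c_1>0$, the maps $\widetilde v$ and $v$ have the same fixed points when $\eta$ is small.

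For $|y-x_0|\ge\varepsilon/4$ we have $|v(y)-x_0|\ge c_2\varepsilon$, with $c_2>0$ independent of small $\varepsilon$. Hence $|\widetilde v(y)-v(y)|\le\frac12|v(y)-x_0|$ there. On this connected set, the difference $\operatorname{Ang}_{\widetilde v}(x_0,y)-\operatorname{Ang}_v(x_0,y)$ therefore stays within $\pi/6$ of its limit at infinity, which is $0$. Evaluating on $|y-x_0|=\varepsilon/4$ shows that the two lifts at $x_0$ coincide. $\square$

Let $\mathcal A(F_0)$ be the class of homeomorphisms $u\in W^{1,2}_{\rm loc}(\mathbb R^2;\mathbb R^2)$ with $\det\nabla u=1$ a.e. and $u(x)=F_0x$ outside a compact set. Put $\mathcal A:=\mathcal A(I)$. The letters $\gamma,\beta,g_\pm$ also denote the corresponding functions of $\nabla u(x)$. For $t\in\mathbb R$ define
$$f_t(F):=\begin{cases}\operatorname{tr}(R_{-t}F)-2,&g_+>t,\\ 0,&g_+\le t.\end{cases}$$
By (2), this function is continuous in $(t,F)$.

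**Theorem 2.** *Each $f_t$ is quasiconvex on the universal cover of $SL(2,\mathbb R)$. That is, for every lifted matrix $F_0$ and every $u\in\mathcal A(F_0)$,*
$$\int_{\mathbb R^2}\big(f_t(\nabla u)-f_t(F_0)\big)\,dx\ge0 .\tag{6}$$

*Proof.* By continuity in $t$ we may assume that $\operatorname{tr}(R_{-t}F_0)\ne2$. Put $G(x):=u(x)-R_tx$, so that
$$\det\nabla G=2-\operatorname{tr}(R_{-t}\nabla u).$$

A planar $W^{1,2}_{\rm loc}$ homeomorphism is differentiable a.e. and satisfies $(\operatorname{diam}u(B))^2\le C\int_{2B}|\nabla u|^2$ for every disc $B$ (see [15]). Since $|\nabla u|^2\ge2$, the same bound holds for $(\operatorname{diam}G(B))^2$. A Whitney covering then gives $|u(U)|+|G(U)|\le C\int_U|\nabla u|^2$ for bounded open sets $U$. Thus $u$ and $G$ map null sets to null sets, and the area formula holds for both. In particular, $u$ preserves area.

It follows that, for a.e. $c$, the set $G^{-1}(c)$ is finite and consists of points where $u$ is differentiable, $\det\nabla u=1$ and $\det\nabla G\ne0$. These are the fixed points of $v:=R_{-t}(u-c)$, so Lemma 1 applies to $v$.

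Take the alternating sum of the coefficients of $X^j$, $j\ge0$, in (4). The term $(1+X)\Pi$ contributes the coefficient of $X^{-1}$ in $\Pi$, which is nonnegative. By (3),
$$\sum_{G(x)=c}\operatorname{sgn}f_t(\nabla u(x))\ge\operatorname{sgn}f_t(F_0).\tag{7}$$

If $B$ is a large disc and $E:=(F_0-R_t)B$, then $G^{-1}(E)=B$. Integrate (7) over $c\in E$. Since $f_t(F)=|\det(F-R_t)|\operatorname{sgn}f_t(F)$, the area formula gives $\int_Bf_t(\nabla u)\,dx\ge|B|f_t(F_0)$. $\square$

We now superpose these inequalities. Call $\phi\in C^1(\mathbb R)$ *admissible* if $m:=\phi'''+\phi'$ is a nonnegative measure and $\phi,\phi',\phi''$ tend to $0$ at $-\infty$. Then $m$ is finite on every half-line $(-\infty,T]$, and variation of constants gives
$$\phi(g)=\int_{t<g}\big(1-\cos(g-t)\big)\,dm(t).$$
Let $\phi_T$ be the same integral restricted to $t\le T$. Then $\phi_T=\phi$ on $(-\infty,T]$, and $0\le\phi_T\uparrow\phi$ as $T\to\infty$. If $\phi''$ is continuous at $T$, then for $g\ge T$
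$$\phi_T(g)=\phi(T)+\phi'(T)\sin(g-T)+\phi''(T)\big(1-\cos(g-T)\big).\tag{8}$$

**Corollary 3.** *If $\phi$ is admissible, $T\in\mathbb R$ and $u\in\mathcal A$, then*
$$\int_{\mathbb R^2}\big[\gamma\,\phi_T'(g_+)-2\phi_T(g_+)+2\phi_T(0)\big]\,dx\ge0 .\tag{9}$$

*Proof.* By (2), $\int_{t\le T}f_t\,dm(t)=\gamma\phi_T'(g_+)-2\phi_T(g_+)$. Integrate (6), with $F_0=I$, against $m$. Fubini's theorem applies because $|f_t|\le4+\gamma$ and $u$ is the identity outside a compact set. $\square$

Consider an *azimuthal shear* $u(z)=e^{ig(r)}z$, $r=|z|$, whose profile $g$ is Lipschitz, nonincreasing and zero for large $r$. It has $\gamma=-rg'$, $\beta=g-\arctan(\gamma/2)$ and $g_+=g$. For every $C^1$ function $\phi$,
$$\gamma\phi'(g)-2\phi(g)=-\frac1r\frac{d}{dr}\big(r^2\phi(g(r))\big).\tag{10}$$
Hence all these maps give equality in (6) and (9).

## 3. Application to rotation, strain and rigid inclusions

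**Theorem 4.** *Let $u\in\mathcal A$.*

(a) *Inequality (1) holds for every $p\in[2,\infty)$.*

(b) *For either choice of sign,*
$$\int_{\mathbb R^2}\Big(\pm\beta+1-\frac\pi2\Big)^+dx\le\frac12\int_{\mathbb R^2}\gamma\,dx .$$

*The factors $p/2$ and $1/2$ cannot be decreased.*

*Proof.* (a) Assume that $\gamma\in L^p$, and put
$$P:=\max(g_+,0),\qquad Q:=\max(-g_-,0),\qquad y:=p\gamma/2 .$$
The function $\phi(g)=\max(g,0)^p$ is admissible. For $T\ge2p$ and $P_T:=\min(P,T)$, formula (8) gives
$$|\phi_T'(g_+)|\le2pP_T^{p-1},\qquad \phi_T(g_+)\ge\tfrac12P_T^p .$$
By (9) and Hölder's inequality, $\|P_T\|_p\le2p\|\gamma\|_p$. Hence $P\in L^p$, and dominated convergence allows $T\to\infty$ in (9). Conjugating $u$ by a reflection exchanges $P$ and $Q$. We obtain
$$\int P^{p-1}(y-P)\,dx\ge0,\qquad\int Q^{p-1}(y-Q)\,dx\ge0 .$$
It remains to prove the pointwise inequality
$$y^p-|\beta|^p\ge pP^{p-1}(y-P)+pQ^{p-1}(y-Q).\tag{11}$$

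By symmetry we may assume that $\beta\ge0$. If $Q=0$, then (11) follows from $\beta\le P$ and the convexity of $y^p$.

If $Q>0$, then $\beta=(P-Q)/2$ and $P+Q=2\delta\le\gamma\le y$. The difference of the two sides of (11) is nondecreasing in $y$ for $y\ge P+Q$, so it suffices to take $y=P+Q$. With $x=Q/P\in(0,1]$, the claim becomes
$$(1+x)^p-px-px^{p-1}\ge2^{-p}(1-x)^p .$$
We have $(1+x)^p\ge1+px+\frac12p(p-1)x^2\ge1+px+(p-1)x^p$. The left side is therefore at least
$$1+(p-1)x^p-px^{p-1}=p(p-1)\int_x^1s^{p-2}(1-s)\,ds\ge(1-x)^p,$$
where the last step uses $s^{p-2}\ge(s-x)^{p-2}$. This proves (11).

(b) Let $\phi$ equal $0$ on $(-\infty,0]$, $1-\cos g$ on $[0,\pi/2]$, and $g+1-\pi/2$ on $[\pi/2,\infty)$. This function is admissible and convex, and $\phi(g_+)\ge(\beta+1-\pi/2)^+$. By (8), $|\phi_T'|\le1$ for $T\ge\pi/2$. Now use (9) and monotone convergence, and reflect for the other sign.

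For optimality, take the azimuthal shear with profile $\lambda g$ and let $\lambda\to\infty$. Since $|\beta-\lambda g|\le\pi/2$ and the supports are fixed, the two ratios tend to $\|g\|_p/\|rg'\|_p$ and $\int g\,dx/\int r|g'|\,dx$. The second equals $1/2$. For $g=(\min(k,r^{-2/p})-1)^+$, the first tends to $p/2$ as $k\to\infty$. $\square$

In plane strain, an isotropic incompressible stored energy is a function $W(\gamma)$. From now on we assume that
$$W\in C^1[0,\infty),\quad W(0)=W'(0)=0,\quad W>0\text{ on }(0,\infty),\quad \lim_{\gamma\to\infty}W(\gamma)/\gamma=\infty .$$
Convexity is not assumed. For $\tau>0$ put $W^*(\tau):=\max_{\gamma\ge0}(\tau\gamma-W(\gamma))$, and let $\gamma_\tau$ be the largest maximizer. Then $W'(\gamma_\tau)=\tau$ and $(W^*)'=\gamma_\tau$ a.e. The function $\gamma_\tau$ increases strictly from $0$ to $\infty$, with jumps at the Maxwell stresses. We set $W^*(0)=0$.

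Given $\omega>0$ and $\theta\in(0,1)$, define $\tau_b>0$ and $e(\omega,\theta)$ by
$$\omega=\int_{\tau_b}^{\tau_b/\theta}\frac{\gamma_\sigma}{2\sigma}\,d\sigma,\qquad e(\omega,\theta):=\theta\,W^*(\tau_b/\theta)-W^*(\tau_b).\tag{12}$$
The integral increases continuously and strictly from $0$ to $\infty$ with $\tau_b$, so $\tau_b$ is unique. For radii with $a^2=\theta b^2$, the *tube solution* is the azimuthal shear with
$$g=\omega\ \text{ for }r\le a,\qquad -rg'=\gamma_{\tau_bb^2/r^2}\ \text{ for }a<r<b,\qquad g=0\ \text{ for }r\ge b.$$

It is useful to regard the stress as a function of the angle. Fix $\tau_0>0$, and let $\tau(g)$ be the inverse of
$$\tau\longmapsto\int_{\tau_0}^\tau\frac{\gamma_\sigma}{2\sigma}\,d\sigma.$$
It is locally Lipschitz on an interval $(g_0,\infty)$, where $-\infty\le g_0<0$. Extend it by zero, and put $\phi(g):=\frac12W^*(\tau(g))$. Then $\phi$ is convex, $\phi'=\tau$, and $\tau'=2\tau/\gamma_\tau$ a.e. on $(g_0,\infty)$. Young's inequality reads
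$$W(\gamma)\ge\gamma\phi'(g)-2\phi(g),\quad\text{with equality for }\gamma=\gamma_{\tau(g)}.\tag{13}$$

With $\tau_0=\tau_b$, the tube solution has $\tau(g(r))=\tau_bb^2/r^2$ for $a<r<b$. By (10) and (13), its energy is $\pi b^2e(\omega,\theta)$.

The relevant condition on the material is
$$W(\gamma)=\Phi(\lambda_1+\lambda_2)=\Phi\big(\sqrt{4+\gamma^2}\big)\quad\text{with $\Phi$ convex on $[2,\infty)$.}\tag{H}$$

**Lemma 5.** *Condition (H) holds if and only if $\tau''+\tau\ge0$ in distributions on $(g_0,\infty)$. In that case $\phi$ is admissible, $\tau\in C^1(g_0,\infty)$, and*
$$M:=\sqrt{\tau^2+\tau'^2}=\Phi'\big(\sqrt{4+\gamma_\tau^2}\big).\tag{14}$$

*Proof.* Either condition excludes jumps of $\gamma_\tau$. Indeed, (H) makes $W'$ strictly increasing, while a jump of $\gamma_\tau$ produces a negative atom of $\tau''$.

When there are no jumps, $\tau\mapsto\gamma_\tau$ is a homeomorphism of $(0,\infty)$, and $\tau'=2\tau/\gamma_\tau$ is positive, continuous and locally of bounded variation. Formula (14) follows from $W'(\gamma_\tau)=\tau$. The identity $M\,dM=\tau'\,(d\tau'+\tau\,dg)$ then gives the equivalence.

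Under (H), the monotone function $M$ has a finite limit as $g\downarrow g_0$, and so does $\tau'$. If $g_0$ is finite, this limit contributes a nonnegative atom to $\tau''$. If $g_0=-\infty$, the limit is zero because $\tau\to0$. Thus $\phi$ is admissible. $\square$

A *configuration* consists of a map $u\in\mathcal A$ and bounded measurable sets $K\subset D$, with $0<|K|<|D|$, such that
$$\gamma=0\text{ a.e. on }K,\qquad \gamma=\beta=0\text{ a.e. outside }D,\qquad \omega:=\frac1{|K|}\int_K\beta\,dx>0 .$$
Here $D$ is a clamped body and $K$ is its rigid phase. Different pieces of $K$ may translate and rotate independently, and $\omega$ is their mean rotation.

**Theorem 6.** (a) *If (H) holds, then every configuration satisfies*
$$\int_DW(\gamma)\,dx\ge|D|\;e\big(\omega,|K|/|D|\big).\tag{15}$$
*The tube solution gives equality.*

(b) *If (H) fails, then (15) is violated by a configuration in which $u$ is bi-Lipschitz, $D$ is a disc, and $K$ is a finite union of disjoint discs, all rotated through the same angle.*

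*Proof.* (a) Put $\theta=|K|/|D|$ and $\tau_0=\tau_b$, so that $\tau(\omega)=\tau_b/\theta$. We first show that, for $T>0$,
$$\gamma\phi_T'(g)-2\phi_T(g)\le W(\gamma)\qquad(g\in\mathbb R,\ \gamma\ge0).\tag{16}$$
For $g\le T$ this is (13). For $g>T$, formula (8) and the Cauchy–Schwarz inequality bound the left side by
$$M(T)\,s-2\phi(T)-2\tau'(T),\qquad s:=\sqrt{4+\gamma^2}.$$
Write $\tau=\tau(T)$. At $s=\sqrt{4+\gamma_\tau^2}$, this affine function of $s$ has the value
$$\frac{\tau(4+\gamma_\tau^2)}{\gamma_\tau}-W^*(\tau)-\frac{4\tau}{\gamma_\tau}=W(\gamma_\tau).$$
By (14) it is a tangent line of the convex function $\Phi$, and (16) follows.

The integrand of (9) vanishes outside $D$, and on $K$ we have $\gamma=0$ and $g_+=\beta$. Hence (9) and (16) give
$$\int_DW(\gamma)\,dx\ge2\int_K\phi_T(\beta)\,dx-2|D|\phi(0).$$
Let $T\to\infty$ and apply Jensen's inequality. The resulting lower bound is $2|K|\phi(\omega)-2|D|\phi(0)=|D|\,e(\omega,\theta)$.

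(b) Suppose that (15) holds for all configurations of the stated kind. We shall deduce (H).

Fix any $\tau_0>0$, and let $\mathbb D$ be the unit disc. For a lifted matrix $F$ put
$$\mathcal F(F):=\frac1\pi\inf\Big(\int_{\mathbb D}W(\gamma)\,dx-2\phi(0)|K|\Big).$$
The infimum runs over bi-Lipschitz maps $u\in\mathcal A(F)$ with $u(x)=Fx$ outside $\mathbb D$, and over finite, possibly empty, unions $K\subset\mathbb D$ of disjoint closed discs in whose interiors the lifted gradient is $I$. Clearly $-2\phi(0)\le\mathcal F(F)\le W(\gamma(F))$.

Lifted matrices with the same interval $[g_-,g_+]$ are conjugate by a rotation. We may therefore write $\mathcal F(s,t)=\mathcal F(t,s)$, where $s$ and $t$ are the endpoints of that interval.

*Step 1: for fixed $s$, the function $\sigma\mapsto\mathcal F(s,s-2\arctan(\sigma/2))$ is convex on $\mathbb R$.*

This function is $\mathcal F(R_sN_\sigma)$, where $N_\sigma=\left(\begin{smallmatrix}1&\sigma\\0&1\end{smallmatrix}\right)$ is lifted by continuity from $N_0=I$. We use the usual incompressible lamination (compare [21]).

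Let $\sigma=\mu_1\sigma_1+\mu_2\sigma_2$ be a convex combination and let $\eta>0$. Choose a smooth periodic function $h$ with $|h''|\le|\sigma_1-\sigma_2|$ such that $h''=\sigma_i-\sigma$ on intervals filling a fraction of the period within $\eta$ of $\mu_i$. Choose $\chi\in C_c^\infty(\mathbb D)$ equal to $1$ on $B_{1-\eta}$. Let $\psi$ be the time-one map of the Hamiltonian $\varepsilon^2\chi(x)h(x_2/\varepsilon)$.

For small $\varepsilon$, the Hessian of this Hamiltonian is bounded independently of $\eta$, and hence so is $\nabla\psi$. On $B_{1-2\eta}$ we have $\nabla\psi=N_{h''(x_2/\varepsilon)}$. Thus $R_sN_\sigma\psi$ has gradient $R_sN_{\sigma_i}$ on an open set of area $\pi\mu_i+O(\eta)$.

Cover these two sets, up to area $\eta$, by finitely many disjoint discs. In each disc insert a scaled and translated almost optimal competitor for $\mathcal F(R_sN_{\sigma_i})$. The remaining region has energy $O(\eta)$, and letting $\eta\to0$ proves the convexity.

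*Step 2: $\mathcal F(s,s)=-2\phi(s)$ for $g_0<s<0$.*

Take the tube solution with $b=1$, $\tau_b=\tau(s)$ and $\theta=\tau(s)/\tau_0$. It has $\omega=-s$, and composing it with $R_s$ gives $\mathcal F(s,s)\le-2\phi(s)$.

Conversely, let $(u,K)$ be a competitor for $\mathcal F(s,s)$. If $K$ is empty, its value is nonnegative. Otherwise, by our supposition, the energy of $R_{-s}u$ is at least that of the tube solution $g$ with $b=1$, $\omega=-s$ and $\theta=|K|/\pi$. Applying (13) and (10) to $g+s$ shows that this energy is at least $2\phi(0)|K|-2\pi\phi(s)$.

*Step 3: the values near the diagonal.* For $0\le s-t<\pi$ put
$$\gamma=2\tan\frac{s-t}2,\qquad U(s,t):=\gamma\,\tau(s)-2\phi(s).$$
Consider the region $\Sigma$ where $g_0<s<0$ and $0\le\gamma\le\gamma_{\tau(s)}$.

For fixed $s$, the function $d:=U-\mathcal F$ is concave in $\gamma$. It vanishes at $\gamma=0$ by Step 2, and it is nonnegative at $\gamma=\gamma_{\tau(s)}$ by (13). Hence $d\ge0$ on $\Sigma$.

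By Step 1 and symmetry, $\mathcal F(s,s-k)+\mathcal F(s+k,s)\ge2\mathcal F(s,s)$. Therefore, as $k\downarrow0$,
$$d(s,s-k)\le2\tan\frac k2\,\big(\tau(s)+\tau(s+k)\big)-2\big(\phi(s+k)-\phi(s)\big)=o(k).$$
A nonnegative concave function with value and slope zero at the origin vanishes identically. Thus $\mathcal F=U$ on $\Sigma$.

*Step 4: conclusion.* Now keep $t$ fixed. By Step 1 and symmetry, $U(s,t)$ is a convex function of $\gamma$ for $s$ slightly larger than $t$. Its derivative with respect to $\gamma$ is
$$\tau'(s)\sin(s-t)-\tau(s)\cos(s-t).$$
The distributional derivative of this expression in $s$ is $(\tau''+\tau)\sin(s-t)$. Hence $\tau''+\tau\ge0$ on $(g_0,0)$.

Changing $\tau_0$ only translates the function $\tau$, so the inequality holds on all of $(g_0,\infty)$. Lemma 5 gives (H). $\square$

The bound (15) is attained in every bounded open set $D$. One fills $D$, up to a null set, with disjoint discs carrying scaled tube solutions, as in Hashin's assemblage [14].

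Condition (H) is a classical sufficient condition for polyconvexity [3]. It covers convex increasing functions of $|F|^2$ and positive combinations of the Ogden terms $\lambda_1^k+\lambda_2^k-2$ with $k>1$. For the neo-Hookean energy $W=\frac12\mu\gamma^2$, inequality (15) reads
$$\int_DW(\gamma)\,dx\ge2\mu\,\omega^2\,\frac{|K|\,|D|}{|D|-|K|}.$$

## 4. Some comments on [11] and on earlier results

The examples in Theorem 6(b) need more than one inclusion, as the following result shows. Its proof combines logarithmic coordinates, which are standard in rotation estimates (see [13]), with the classical area theorem.

**Proposition 7.** *Consider a configuration in which $K$ is the closed region bounded by a smooth Jordan curve and $u$ coincides on $K$ with one rigid motion $\mathcal R$. Then (15) holds without assumption (H).*

*Proof.* Put $\pi a^2=|K|$, $\pi b^2=|D|$ and $c=\tau_bb^2$. Let $f(z)=z+O(1)$ map the exterior of $K$ conformally onto the exterior of a disc centered at $0$. The area theorem gives $|K|+|\{|f|<\rho\}|\le\pi\rho^2$ whenever the second set is nonempty. The decreasing rearrangement of $|f|^{-2}$ at $s$ is therefore at most $\pi/(|K|+s)$. For every set $E$ outside $K$ with $|E|=|D|-|K|$, it follows that
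$$\int_EW^*\big(c/|f|^2\big)\,dx\le J:=\int_{a<|x|<b}W^*\big(c/|x|^2\big)\,dx .\tag{17}$$

The map $w:=\mathcal R^{-1}\circ u$ preserves area and fixes $K$ pointwise. Fix $z_0$ in the interior of $K$. Outside $K$, the function $1/f(z)-1/(z-z_0)$ has a single-valued primitive $k$ vanishing at infinity. Define
$$\eta(z):=\log\frac{w(z)-z_0}{z-z_0}+k(w(z))-k(z),$$
where the imaginary part of the logarithm is $\operatorname{Ang}_u(z_0,z)-\omega$.

Then $\eta=0$ on $\partial K$, $\eta\to-i\omega$ at infinity, and $\eta_{\bar z}=w_{\bar z}/(f\circ w)$. Green's formula gives $\int_{\mathbb C\setminus K}(\eta_{\bar z}/f)\,dx=-i\pi\omega$. Since $2|w_{\bar z}|=\gamma$, we get
$$2\pi c\,\omega\le\int_{D\setminus K}\frac{c\,\gamma}{|f|\,|f\circ w|}\,dx\le\int_{D\setminus K}\Big[W(\gamma)+\frac12W^*\Big(\frac c{|f|^2}\Big)+\frac12W^*\Big(\frac c{|f\circ w|^2}\Big)\Big]dx .$$
Apply (17) to $D\setminus K$ and to $w(D\setminus K)$. This gives $\int_DW(\gamma)\,dx\ge2\pi c\omega-J$, and the right side is the energy of the tube solution. $\square$

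*Discussion of [11] and [24].* The energy studied there is
$$W(\gamma)=\tfrac12\mu\gamma^2+\tfrac12\nu\big(\tfrac12\gamma^2-\alpha\gamma\big)^2,\qquad\mu,\nu,\alpha>0 .$$
Up to a rotation and a reflection, our tube solution is the branch that [24] confirms as the global minimizer among azimuthal shears. For this energy,
$$\Phi'\big(\sqrt{4+\gamma^2}\big)=\frac{W'(\gamma)\sqrt{4+\gamma^2}}{\gamma}=2(\mu+\nu\alpha^2)-3\nu\alpha\gamma+O(\gamma^2).$$
Hence (H) fails for all values of the parameters. By Proposition 7, the closed-form solution is optimal among all tubes with a smooth rigid core and the same two areas. By Theorem 6(b), for some angle and area fraction its energy can be lowered by dividing the core into several discs.

*Discussion of earlier rotation estimates.* Geometric rigidity [9] controls the rotation as a matrix, so it does not distinguish $\beta$ from $\beta+2\pi$. It also fails in $L^1$ [7], whereas Theorem 4(b) gives a strong $L^1$ bound for large rotations. For bi-Lipschitz maps, the unreduced angle is estimated sharply in [13] and [2], the latter giving its optimal exponential integrability. Pointwise bounds under integrable distortion appear in [5]. We know of no earlier sharp $L^p$ bound for this angle when the strain is unbounded.

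*Discussion of the linearized problem.* For a small divergence-free displacement $w$ one has $|\beta|\approx|w_z|$ and $\gamma=2|w_{\bar z}|$. The recently determined norm of the Beurling–Ahlfors transform [1] (see also [12]) gives the linearized form of (1) with constant $(p-1)/2$. The constant at finite strain is thus strictly larger.

The closest antecedents of Theorem 2 are Šverák's quasiconvex functions on symmetric matrices [23] and Guerra's use of Morse theory for Hessians [12]. Indeed, the small-strain limit of $f_0$ is one of Šverák's functions plus a null Lagrangian. The new step here is to replace critical points of a potential by fixed points of $R_{-t}(u-c)$, whose indices record full turns.

*Discussion of twist maps.* Morris and Taheri [18] proved that azimuthal shears minimize the weighted energy $\int|\nabla u|^2/|u|^2$ in homotopy classes on a fixed circular annulus. Theorem 6 and Proposition 7 concern homogeneous elastic energies and allow the geometry to vary.

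## 5. Conclusions

- The functions $f_t$ are quasiconvex on the universal cover of $SL(2,\mathbb R)$, and decreasing azimuthal shears give equality for all of them.
- For compactly supported plane incompressible deformations, the best constant in $\|\beta\|_p\le C\|\gamma\|_p$ is $p/2$ for every $p\ge2$.
- The tube solution gives the optimal lower bound for arbitrary rigid inclusions, at all angles and area fractions, exactly when the energy is convex in $\lambda_1+\lambda_2$.
- For one rigid core with smooth boundary, the concentric circular tube is optimal without any convexity assumption.
- We have not determined the best constant for $1<p<2$, nor the optimal bound for several inclusions when (H) fails. All results are for plane strain.
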